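\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\deq}{\triangleq}
\newcommand{\defn}[1]{\textbf{#1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\rf}{\mathsf{rf}}
\newcommand{\lub}{\mathsf{sup}}
\newcommand{\hit}{\mathsf{hit}}
\newcommand{\var}{\mathsf{var}}

\title{On the price of subquadratic SAT/SMT encodings of weak memory concurrency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Bounded model checkers translate the $N$ memory accesses of a concurrent program into a SAT/SMT formula. Horn and Kroening reduced the number of partial order constraints in this formula from cubic to quadratic, and sorting networks give smaller formulas still. This paper shows that the exponent cannot go below two without losing short proofs. The quadratic encoding simulates the cubic one with linear overhead. In contrast, take any encoding that has $O(N^{2-\varepsilon})$ atoms and is generated from the memory accesses alone, without regard to the thread-local computation. Then there are safe programs of size $O(N\log N)$ whose resolution refutations have length $O(N^3)$ under the cubic and quadratic encodings, but need length $2^{N^{\Omega(\varepsilon)}}$ under the given one, even with arbitrary theory lemmas over its atoms. This holds for every background theory and every memory model that allows the sequentially consistent outcomes. The same argument shows that the direct SAT encoding of $n$ variables with $16n$ values each cannot be replaced by any fixed encoding with $O(n^{2-\varepsilon})$ Boolean variables without an exponential loss.
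\end{abstract}

\section{Introduction}
\label{section:introduction}

A symbolic bounded model checker for concurrent software hands a solver the conjunction of two formulas. One describes what the threads compute. The other describes which values the shared memory may return, and it is often much the larger of the two. For a program with $N$ memory accesses, the partial order encoding of Alglave, Kroening and Tautschnig~\cite{AKT2013} has $O(N^3)$ constraints. Horn and Kroening~\cite{HK2015} reduced this to $O(N^2)$ by replacing the from-read axiom with a least upper bound. For sequentially consistent threads one can go down to $N\log^{O(1)}N$ by passing the accesses through a sorting or routing network, a standard device in reductions from random access machines~\cite{GS1989,BCGT2013}.

The purpose of a smaller encoding, however, is a shorter run of the solver. On a safe program the solver has to find a refutation, and the auxiliary variables of the encoding are the vocabulary in which that refutation is written. Removing them may remove all short refutations. This paper asks how small an encoding of shared memory can be if it is to keep the short refutations of the cubic one.

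The closest earlier work is by Hadarean, Horn and King~\cite{HHK2015}, who exhibit a program that needs factorial-size DPLL($\cT$) proofs under both the cubic and the quadratic encoding. Outside concurrency, particular encodings and branching schemes are known to differ exponentially in proof length~\cite{HM2005,HHU2007}, and unary and binary encodings have been compared systematically~\cite{DGGM2020}. Our question calls for a lower bound against \emph{all} small encodings. Such bounds are known for the strength of unit propagation~\cite{BKNW2009}. For proof length, Impagliazzo, Mouli and Pitassi~\cite{IMP2023} handle a subquadratic number of extension variables in polynomial calculus, provided that each depends on few original variables. De Rezende et al.~\cite{REGR2026} handle semantic proofs with lines of bounded size, provided that the proofs are tree-like. Neither proviso holds here: a wire of a sorting network depends on all memory accesses, and a clause-learning solver reuses what it has learnt.

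We therefore let the atoms of an encoding be arbitrary properties of an execution of the memory, and let the solver use every valid clause over them. Our main contributions are the following.
\begin{enumerate}
\item We prove a \emph{trade-off between the number of atoms and the length of refutations} (Theorem~\ref{theorem:tradeoff}). Let $\log N\le k\le N^{1/20}$, and fix a supply of at most $2^k$ atoms about the memory. We give a family of safe programs of size $O(N\log N)$, all with refutations of length $O(N^3)$ under the cubic and the quadratic encoding. For almost all of them, every refutation over the fixed supply has more than $2^{k/12}$ clauses or uses more than $N^2/k^{16}$ of the atoms. The memory model only has to allow the sequentially consistent outcomes.
\item We conclude that \emph{two is the optimal exponent} for encodings that are generated from the memory accesses alone (Theorem~\ref{theorem:optimal}). The quadratic encoding simulates the cubic one with linear overhead, which is easy to see. Every encoding with at most $N^2/\log^{32}N$ atoms loses superpolynomially, and every encoding with $O(N^{2-\varepsilon})$ atoms loses exponentially.
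\item We obtain the same separation between the \emph{direct encoding of finite-domain variables} and every fixed subquadratic replacement for it, when there are $n$ variables with $16n$ values each (Corollary~\ref{corollary:direct}).
\end{enumerate}

These are worst-case results. They assume that thread-local code is bit-blasted and that the solver introduces no new atoms over thread-local variables. The separating programs are synthetic: they have $\Theta(N)$ threads, words of about $\log N$ bits, and randomly chosen constants. Their thread-local part is contradictory by itself, so the memory encoding affects them only through the vocabulary that it provides. This is why the bound is the same for sequential consistency and for all weaker models.

We first define encodings and their refutations (Section~\ref{section:encodings}) and construct the programs (Section~\ref{section:programs}). We then show that a fixed supply of atoms can express little about random constants (Section~\ref{section:generic}), and derive the lower bound from this (Section~\ref{section:lower-bound}).

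\section{Symbolic encodings and their refutations}
\label{section:encodings}

This section fixes the class of encodings to which our results apply and recalls the cubic and the quadratic encoding. Logarithms are to base two, and $[n]\deq\{1,\dots,n\}$. As usual in bounded model checking, loops have been unrolled.

\begin{definition}[Program]
A \defn{skeleton} is a finite set of events with a partial order $\ll$, the preserved program order, and a word length $\lambda$. Each event is labelled as a load or a store on a memory location. An event $e$ has a Boolean guard $g_e$ and value bits $v_{e,1},\dots,v_{e,\lambda}$. These are the \defn{interface variables}, and an assignment to them is an \defn{outcome}. A \defn{program} is a skeleton together with a \defn{local formula} $\Phi$, a CNF over the interface variables and further \defn{local variables}. Its \defn{size} is the number of events plus the size of $\Phi$.
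\end{definition}

The local formula describes the computation between memory accesses and says that an assertion fails. A \defn{memory model} specifies which outcomes of each skeleton are allowed. A program is \defn{safe} if no allowed outcome extends to a model of $\Phi$.

We make one assumption about memory models throughout: they allow every \defn{sequentially consistent} outcome. By this we mean an outcome in which all guards are true and, in some total order that extends $\ll$, every load has the value of the latest preceding store on its location.

\begin{definition}[Encoding]
\label{def:encoding}
An \defn{encoding} $\cE$ of a memory model assigns to every skeleton a theory $\cT$, a finite set of \defn{memory atoms}, and a set of clauses over these atoms. The memory atoms include the interface variables and mention no local variable. An outcome must be allowed exactly if it extends to a $\cT$-model of the clauses.
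\end{definition}

A memory atom may be a Boolean variable or an atom of $\cT$. There is no bound on the number or width of the clauses, and neither $\cE$ nor $\cT$ has to be computable. The encoding does not see the local formula. Some restriction of this kind is necessary, since an encoder with unlimited resources could otherwise answer every safe program with the empty clause.

\begin{definition}[Refutation]
A \defn{refutation} of a program under $\cE$ is a sequence of clauses that ends in the empty clause. Each clause either is \defn{initial} or follows from earlier ones by resolution or weakening. The initial clauses are the clauses of $\Phi$, the clauses of $\cE$, and the $\cT$-valid clauses over the memory atoms. The \defn{length} of the refutation is its number of clauses, and it \defn{uses} the atoms that occur in it.
\end{definition}

This is the usual proof system for DPLL($\cT$) solvers, cf.~\cite{HHK2015}. It also describes lazy solvers: the memory atoms are then the supply from which the solver may draw, and the used atoms are among those that it actually creates.

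The next definition follows the presentation in~\cite{HHK2015}, with Boolean selection variables and bit-blasted values.

\begin{definition}[Cubic and quadratic encoding]
Let $\cT$ be the theory of a strict partial order $\prec$ with reflexive closure $\preceq$. Give every event $e$ a clock $\kappa_e$. For all events $e\ll e'$, and all loads $l$ and distinct stores $s,s'$ on a common location, both $\cE^3$ and $\cE^2$ contain the clauses of
\begin{gather}
g_e\wedge g_{e'}\to\kappa_e\prec\kappa_{e'},\qquad
\kappa_s\prec\kappa_{s'}\vee\kappa_{s'}\prec\kappa_s,\qquad
\kappa_s\prec\kappa_l\vee\kappa_l\prec\kappa_s, \label{eq:order}\\
g_l\to\bigvee_s\rf_{l,s},\qquad
\rf_{l,s}\to g_s\wedge\kappa_s\prec\kappa_l\wedge\bigwedge_i(v_{l,i}\leftrightarrow v_{s,i}), \label{eq:rf}
\end{gather}
where the $\rf_{l,s}$ are Boolean variables. The \defn{cubic encoding} $\cE^3$ adds
\begin{equation}
\rf_{l,s}\wedge g_{s'}\wedge\kappa_s\prec\kappa_{s'}\to\kappa_l\prec\kappa_{s'}. \label{eq:fr}
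\end{equation}
The \defn{quadratic encoding} $\cE^2$ instead adds a clock $\lub_l$ for every load, and
\begin{equation}
\rf_{l,s}\to\lub_l=\kappa_s,\qquad
g_s\wedge\kappa_s\prec\kappa_l\to\kappa_s\preceq\lub_l. \label{eq:sup}
\end{equation}
\end{definition}

Both encodings have $O(N^2+N\lambda)$ atoms on a skeleton with $N$ events. They are equisatisfiable~\cite[Theorem~4]{HK2015}, and the step from $\cE^3$ to $\cE^2$ also preserves short refutations:

\begin{proposition}[Linear simulation]
\label{prop:simulation}
A program with a refutation of length $S$ under $\cE^3$ has a refutation of length at most $7S$ under $\cE^2$.
\end{proposition}
\begin{proof}
It suffices to derive each instance of~\eqref{eq:fr} in seven lines. Start from the $\cT$-valid clause
$\neg(\kappa_{s'}\preceq\lub_l)\vee\neg(\lub_l=\kappa_s)\vee\neg(\kappa_s\prec\kappa_{s'})$.
Resolve it with the first clause of~\eqref{eq:sup} for $s$, the second clause of~\eqref{eq:sup} for $s'$, and the last clause of~\eqref{eq:order} for $s'$. \qed
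\end{proof}

The next example shows what is at stake when the atoms $\rf_{l,s}$ are given up.

\begin{example}
\label{example:hit}
Suppose that each value $a$ is written by exactly one store $s_a$. Consider loads $l_1,\dots,l_h$ and constants $a_1,\dots,a_h$. Under $\cE^2$, the statement `some $l_i$ returns $a_i$' is the single clause $\bigvee_i\rf_{l_i,s_{a_i}}$. Over the value bits it takes $\lambda^h$ clauses. A small encoding could provide an atom for this statement, but not for every choice of the constants.
\end{example}

\section{Programs with short refutations}
\label{section:programs}

We now construct programs whose short refutations consist of statements like the one in Example~\ref{example:hit}. Let $n$ be a power of two, and define
\[
D\deq 16n,\qquad N\deq n+D,\qquad \lambda\deq\log D,\qquad V\deq\{0,1\}^\lambda,\qquad \Omega\deq V^n.
\]
Let $k$ be an integer with $\log N\le k\le N^{1/20}$. We always assume that $N$ is sufficiently large. Until Theorem~\ref{theorem:optimal}, all implied constants are absolute.

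We need two published results. Bonet and Galesi~\cite{BG2001} give, for every $r$, a 3-CNF with $\Theta(r^2)$ variables and $O(r^3)$ clauses that has a resolution refutation of length $O(r^3)$, although each of its refutations contains a clause with $\Omega(r)$ literals. Atserias and Dalmau~\cite{AD2008} show that a 3-CNF without a refutation of width $12k$ has a family $\cH$ as below. Taking $r$ to be a large multiple of $k$ gives the following.

\begin{proposition}[Short but wide refutations~\cite{BG2001,AD2008}]
\label{prop:wide}
There is a 3-CNF $F$ with $t=\Theta(k^2)$ variables, $O(k^3)$ clauses and a resolution refutation of length $O(k^3)$, together with a nonempty family $\cH$ of partial assignments, such that
\begin{itemize}
\item no member of $\cH$ falsifies a clause of $F$,
\item every restriction of a member of $\cH$ is in $\cH$, and
\item every member of $\cH$ that assigns fewer than $12k$ variables can be extended within $\cH$ to any given variable.
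\end{itemize}
\end{proposition}

By adding unused variables, we may assume that $t$ is a power of two. We partition $[n]$ into $2t$ \defn{groups} $\Gamma_\ell$, one for each literal $\ell$ of $F$. Each group has size
\[
h\deq n/(2t)=\Theta(n/k^2).
\]
The elements of $\Gamma_f\cup\Gamma_{\neg f}$ \defn{belong to} the variable $f$.

All our programs have the same skeleton, with $N$ events on one location. One thread performs the stores $s_a$ for $a\in V$ in sequence. Each of $n$ further threads performs a single load, and we identify these loads with the elements of $[n]$. The local formula makes all guards true and gives $s_a$ the value $a$. We write $x_u\in V$ for the value of load $u$ and $x_{u,i}$ for its bits. Every $x\in\Omega$ gives a sequentially consistent outcome: schedule each load $u$ between $s_{x_u}$ and the next store.

As in a litmus test, the assertion is evaluated once all threads have finished. It depends on a vector of constants $c\in\Omega$. The program chooses a \defn{key} $j\in V$ nondeterministically and computes
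\[
\hit_u\deq(x_u=c_u\oplus j),\qquad z_\ell\deq\bigvee_{u\in\Gamma_\ell}\hit_u .
\]
It then performs the \defn{test} $\bigvee_{\ell\in B}z_\ell$ for every clause $B$ of $F$, and the test $\neg(z_f\wedge z_{\neg f})$ for every variable $f$. The assertion fails if all tests succeed. This never happens, because $F$ is unsatisfiable.

If the $z_\ell$ were local variables, a refutation could simply work with them. We therefore write the computation in the masked style that is used against side channels. A \defn{signal} $\sigma$ is held in two \defn{shares} $\sigma_0,\sigma_1$, and its value is $\sigma_0\oplus\sigma_1$. The conjunction below is that of Ishai, Sahai and Wagner~\cite{ISW2003}.

\begin{definition}[Gadget]
Write $*$ for a nondeterministic bit. There are three kinds of \defn{gadget}, each with fresh local variables and an output signal $\sigma$:
\begin{itemize}
\item an \defn{input} gadget computes $x_{u,i}\oplus j_i$ by $\sigma_0:=*$, $\ p:=\sigma_0\oplus x_{u,i}$, $\ \sigma_1:=p\oplus j_i$;
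\item a \defn{copy} of a signal $\xi$ is computed by $r:=*$, $\ \sigma_0:=\xi_0\oplus r$, $\ \sigma_1:=\xi_1\oplus r$;
\item the \defn{conjunction} of distinct signals $\xi,\eta$ is computed by $r:=*$, $\ p_{\mu\nu}:=\xi_\mu\wedge\eta_\nu$ for $\mu,\nu\in\{0,1\}$, and
\[
\sigma_0:=r\oplus p_{00},\qquad r':=r\oplus p_{01},\qquad r'':=r'\oplus p_{10},\qquad \sigma_1:=r''\oplus p_{11}.
\]
\end{itemize}
A signal is negated by negating its first share, which needs no new variable. Disjunction is obtained by De Morgan's law.
\end{definition}

\begin{definition}[The program $\mathsf{P}_c$]
The gadgets of $\mathsf{P}_c$ are arranged in \defn{blocks}, in the following order:
\begin{itemize}
\item for each load $u$, a \defn{comparator} computes $\hit_u$ by a chain of conjunctions over $\lambda$ input gadgets, whose outputs are negated or not according to $c_u$;
\item for each literal $\ell$, a \defn{collector} copies $\hit_u$ for all $u\in\Gamma_\ell$ and computes $z_\ell$ from the copies by a chain of disjunctions;
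\item for each test, a \defn{tester} copies the at most three signals $z_\ell$ in the test and computes the result from the copies.
\end{itemize}
The local formula of $\mathsf{P}_c$ consists of unit clauses for the guards and the stored values, the usual \defn{gate clauses} for each $\wedge$ and $\oplus$ above, and, for each tester, two \defn{test clauses} which say that the shares of its result differ.
\end{definition}

The local formula is a 3-CNF, and $\mathsf{P}_c$ has size $O(n\lambda+k^3)=O(N\log N)$.

\begin{proposition}[Short refutations]
\label{prop:upper}
For every $c\in\Omega$, the program $\mathsf{P}_c$ has a refutation of length $O(N^3)$ under both $\cE^3$ and $\cE^2$.
\end{proposition}
\begin{proof}
Write $R_{u,a}$ for $\rf_{u,s_a}$. From~\eqref{eq:rf} and the unit clauses, $O(N^2\log N)$ steps give
\begin{equation}
\bigvee_{a\in V}R_{u,a},\qquad R_{u,a}\to(x_{u,i}=a_i)\qquad(u\in[n],\ a\in V,\ i\in[\lambda]). \label{eq:direct}
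\end{equation}
We use nothing else from the encoding.

We may treat signals as variables as long as each clause contains only $O(1)$ of them. Such a clause stands for the $O(1)$ clauses obtained by expanding its signals into shares. Resolution with weakening derives every implied clause, so a step between such clauses costs $O(1)$ actual steps. For the same reason, the clauses that define the output of a gadget from its inputs are derivable in $O(1)$ steps.

Fix the key $j$ and put $R_u\deq R_{u,c_u\oplus j}$. We refute the restricted formula in $O(n^2)$ steps. Following the comparator of $u$ gives $R_u\to\hit_u$. It also shows that $\hit_u$ determines each bit of $x_u$. Hence $\hit_u\to\neg R_{u,a}$ for each $a\ne c_u\oplus j$, and so $\hit_u\to R_u$ by~\eqref{eq:direct}. This takes $O(D)$ steps per load. Following the collectors then gives
\[
z_\ell\to\bigvee_{u\in\Gamma_\ell}R_u,\qquad R_u\to z_\ell\quad(u\in\Gamma_\ell)
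\]
in $O(h)$ steps per load.

For a clause $B$ over the variables of $F$, let $B^*\deq\bigvee_{\ell\in B}\bigvee_{u\in\Gamma_\ell}R_u$. The testers yield $B^*$ for each clause $B$ of $F$. They also yield $\neg R_u\vee\neg R_{u'}$ for all $u\in\Gamma_f$ and $u'\in\Gamma_{\neg f}$. Each of these $O(n^2)$ clauses takes $O(1)$ steps.

Now follow the short refutation of $F$. Consider a step from $B_1\vee f$ and $B_2\vee\neg f$ to $B_1\vee B_2$. From $(B_1\vee f)^*$ we derive $B_1^*\vee\neg R_{u'}$ for each $u'\in\Gamma_{\neg f}$ in $h$ steps. Resolving these clauses with $(B_2\vee\neg f)^*$ gives $(B_1\vee B_2)^*$. So the empty clause follows in $O(k^3h^2)=O(n^2)$ steps.

Without the restriction, the same derivation gives the clause which says that the key is not $j$. These $D$ clauses are refuted in $D-1$ steps. The total length is $O(Dn^2)=O(N^3)$. \qed
\end{proof}

\section{Generic constants}
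\label{section:generic}

This section studies how the sets of executions that a short conjunction of atoms can describe are placed relative to a random vector of constants. Fix an encoding $\cE$ with at most $2^k$ memory atoms on our skeleton. For every $x\in\Omega$, fix a $\cT$-model of its clauses that extends the outcome given by $x$. Each memory literal is then true on a certain subset of $\Omega$. Every clause of $\cE$, and every $\cT$-valid clause, is true on all of $\Omega$. We use nothing else about $\cE$.

\begin{definition}[Cell]
A subset of $\Omega$ is \defn{basic} if it is the set on which a memory literal is true, or if, for some load $u$, it is a Boolean combination of two conditions that each prescribe some bits of $x_u$. An \defn{$i$-cell} is an intersection of at most $i$ basic sets.
\end{definition}

The basic sets include $\Omega$ and are closed under complement. There are at most $2^{k+1}+16n\cdot 9^\lambda\le 2^{5k}$ of them. Define
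\[
w\deq\Big\lfloor\frac{h}{10^8k^5}\Big\rfloor=\Theta(N/k^7),\qquad b\deq 20kw .
\]
Then there are at most $2^b$ different $4w$-cells. The bounds on $k$ give
\begin{equation}
k^2=o(w),\qquad bk=o(h),\qquad b\ge\sqrt N. \label{eq:parameters}
\end{equation}

A cell can be very irregular. We first discard some points of $\Omega$ so that what is left of each cell is a union of evenly spread sets. This adapts blockwise density~\cite{GLMWZ2016} and the removal of error sets in dag-like lifting~\cite{GGKS2018}.

\begin{definition}[Piece]
A nonempty set $P\subseteq\Omega$ is a \defn{piece} if there is a set $I$ of at most $b$ loads such that all points of $P$ agree on $I$, and a uniformly random $y\in P$ satisfies
\[
\Pr[y_J=\gamma]\le(2/D)^{|J|}\qquad\text{for all }J\subseteq[n]\setminus I\text{ and }\gamma\in V^J.
\]
The common restriction of the points of $P$ to $I$ is the \defn{stem} of $P$.
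\end{definition}

Since $2/D<1$, the set $I$ consists of exactly the loads on which all points of $P$ agree.

\begin{proposition}[Regular core]
\label{prop:core}
There is a nonempty set $G\subseteq\Omega$ such that $G\cap Y$ is a (possibly empty) union of pieces for every $4w$-cell $Y$.
\end{proposition}
\begin{proof}
We first show that every $Z\subseteq\Omega$ with $|Z|\ge2^{-b}|\Omega|$ contains a piece. For $I\subseteq[n]$ and $\beta\in V^I$, let $Z_\beta$ be the set of points of $Z$ that extend $\beta$. Choose $I$ and $\beta$ to maximize $|Z_\beta|(D/2)^{|I|}$. Maximality gives the required probability bounds for $Z_\beta$. Moreover,
\[
2^{-b}D^n\le|Z|\le|Z_\beta|(D/2)^{|I|}\le2^{-|I|}D^n,
\]
so $|I|\le b$.

Now start with $G=\Omega$. As long as there are a $4w$-cell $Y$ and a point of $G\cap Y$ that lies in no piece contained in $G\cap Y$, delete this point from $G$ and charge it to $Y$. The set of all points ever charged to $Y$ contains no piece. Indeed, when the first point of such a piece was deleted, the whole piece was still contained in $G\cap Y$, contrary to the rule. So each of the at most $2^b$ cells is charged fewer than $2^{-b}|\Omega|$ points, and $G$ remains nonempty. \qed
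\end{proof}

Fix such a set $G$. It does not depend on the constants $c$.

\begin{definition}[Generic vector]
Let $d\in\Omega$. The \defn{hits} of a point $x\in\Omega$ are the loads in $T(x)\deq\{u\in[n]\mid x_u=d_u\}$. A set $X\subseteq\Omega$ \defn{realizes} $T\subseteq[n]$ if $T(x)=T$ for some $x\in X$. We call $d$ \defn{generic} if the following hold for every $3w$-cell $Q$, with $X\deq G\cap Q$, and every $T\subseteq[n]$ with $|T|\le12k$:
\begin{description}
\item[(G1)] if $X$ realizes $T$, then every group contains at least $h/16$ loads $u\notin T$ such that $X$ realizes $T\cup\{u\}$;
\item[(G2)] if $X$ does not realize $T$, then some set $J\subseteq[n]\setminus T$ with $|J|\le b$ meets every superset of $T$ that $X$ realizes.
\end{description}
\end{definition}

Informally, (G1) says that a cell cannot rule out hits in a group. By (G2), it can enforce a hit only by confining it to a few loads, far fewer than a group has. We write $c\oplus j$ for the vector with entries $c_u\oplus j$.

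\begin{proposition}[Random constants are generic]
\label{prop:generic}
For all but a fraction $2^{-\sqrt N}$ of the vectors $c\in\Omega$, the vector $c\oplus j$ is generic for every key $j$.
\end{proposition}
\begin{proof}
Let $d\in\Omega$ be uniformly random. We show that each of (G1) and (G2) fails with probability at most $2^{-3b}$. This suffices, because there are $D$ keys and $2D\cdot2^{-3b}\le2^{-\sqrt N}$.

For (G1), consider every $4w$-cell $Y$ and every stem of a piece contained in $G\cap Y$, and select one piece in $G\cap Y$ with this stem. At most $2^b(nD+1)^b=2^{O(bk)}$ pieces are selected, independently of $d$. Let $P$ be one of them, with stem on $I$, and let $y\in P$ be uniformly random. For $u\notin I$, call a value $a$ \emph{frequent at $u$} if $\Pr[y_u=a]\ge1/(2D)$. The other values have total probability at most $1/2$, and no value has probability above $2/D$. So at least $D/4$ values are frequent at $u$.

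A group has at least $h-b\ge h/2$ loads outside $I$. For each of them, independently, $d_u$ is frequent with probability at least $1/4$. By the Chernoff bound, this happens for fewer than $h/16$ of them with probability at most $e^{-h/64}$. By~\eqref{eq:parameters}, the probability of such a shortfall for any selected piece and any group is at most $2t\cdot2^{O(bk)}e^{-h/64}\le2^{-3b}$.

Assume that there is no shortfall. Let $x\in X=G\cap Q$ have $T(x)=T$, where $|T|\le12k\le w$. Then $Y\deq\{y\in Q\mid y_T=d_T\}$ is a $4w$-cell, so $x$ lies in a piece contained in $G\cap Y$. Let $P$ be the selected piece with the same stem, and let $I$ be the domain of that stem. We have $T\subseteq I$, and every point of $P$ agrees with $x$ on $I$. Hence its hits within $I$ are exactly $T$. Let $u\notin I$ be a load at which $d_u$ is frequent. A random point of $P$ has a hit at $u$ with probability at least $1/(2D)$. It has a hit at $u$ and another hit outside $I$ with probability at most $n(2/D)^2=1/(4D)$. So $P\subseteq X$ realizes $T\cup\{u\}$, which proves (G1).

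For (G2), fix $Q$, $T$ and $\tau\in V^T$. There are at most $2^{15kw}(nD+1)^{12k}\le2^b$ such triples. Order the set $Z\deq\{y\in G\cap Q\mid y_T=\tau\}$ lexicographically. Suppose that $d_T=\tau$ and that (G2) fails for $Q$ and $T$. Then every point of $Z$ has a hit outside $T$, but for any set of at most $b$ loads outside $T$, some point of $Z$ has no hit in that set. So for $i=1,\dots,b$ we can let $y^i$ be the first point of $Z$ with no hit among $u_1,\dots,u_{i-1}$, and let $u_i$ be a hit of $y^i$ outside $T$.

The loads $u_1,\dots,u_b$ are distinct. Moreover, this sequence determines $y^1$, then $d_{u_1}=y^1_{u_1}$, then $y^2$, then $d_{u_2}$, and so on. Each of the at most $n^b$ sequences therefore fixes $b$ entries of $d$. So the triple accounts for a failure probability of at most $(n/D)^b=2^{-4b}$, and all triples together for at most $2^{-3b}$. \qed
\end{proof}

\section{Quadratic lower bound}
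\label{section:lower-bound}

We keep $\cE$ and $G$ from the previous section, and fix $c$ such that $c\oplus j$ is generic for every key $j$. Towards a contradiction, let $\Pi$ be a refutation of $\mathsf{P}_c$ under $\cE$ that has length $S\le2^{k/12}$ and uses at most $m\deq N^2/k^{16}$ memory atoms. The next three propositions restrict, in turn, the executions, the masks and the positions of hits. We then follow $\Pi$ backwards from the empty clause (Theorem~\ref{theorem:tradeoff}).

The first step is the greedy argument behind the size-width relation of Ben-Sasson and Wigderson~\cite{BW2001}. We apply it to sets of executions, so the width of theory lemmas does not matter. It is the only step that uses the bound $m$. Call a memory literal \defn{live} on a set $U\subseteq\Omega$ if it is true at some point of $U$.

\begin{proposition}[Few memory literals]
\label{prop:narrow}
There is a $w$-cell $Q_0$ such that $U\deq G\cap Q_0$ is nonempty, and every clause of $\Pi$ either contains a memory literal that is true on all of $U$, or contains at most $w$ memory literals that are live on $U$.
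\end{proposition}
\begin{proof}
Start with $U=G$, and call a clause \emph{wide} if it satisfies neither alternative. As long as there are wide clauses, some live literal occurs in at least a fraction $w/(2m)$ of them. Intersect $U$ with the set on which this literal is true. Then $U$ stays nonempty, these clauses cease to be wide, and no clause becomes wide. After at most $w$ rounds, the number of wide clauses is at most $Se^{-w^2/(2m)}$. This is less than one, since $w^2/m=\Omega(k^2)$. \qed
\end{proof}

Fix $U$ and a point $x^*\in U$. As $D>n$, we can fix a key $j$ that differs from $x^*_u\oplus c_u$ for all $u$. From now on, hits are taken with respect to the generic vector $d\deq c\oplus j$. Thus $T(x^*)=\emptyset$, and the signal $\hit_u$ is true at $x$ exactly if $u\in T(x)$.

A \defn{masking} chooses, for the output signal of each gadget, one of the two shares and fixes it to a constant. Flipping the nondeterministic bit of a gadget flips both of its output shares. So, given the key and a masking, each $x\in\Omega$ determines a unique assignment to the local variables that respects them and satisfies the gate clauses. Together with the model fixed for $x$, this gives a truth value at $x$ to every clause of $\Pi$. The only initial clauses that can be false at $x$ are test clauses.

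The second step is a gate-level form of the random restriction for formulas with exclusive-or substitution, cf.~\cite{B2009}.

\begin{proposition}[Few blocks]
\label{prop:masks}
There is a masking under which every clause of $\Pi$ that contains variables of more than $k$ blocks is true at every $x\in\Omega$.
\end{proposition}
\begin{proof}
Choose the masking uniformly at random, so that each signal has four equally likely options. Consider a variable of some block and a bit $\beta$. Whatever the masking of earlier blocks is, we can make the variable equal to $\beta$ for all $x$ by prescribing the options of at most two signals of its own block:
\begin{itemize}
\item for a share of $\sigma$, fix that share to $\beta$;
\item for $p$ in an input gadget, fix $\sigma_1=\beta\oplus j_i$;
\item for $r$ in a copy of $\xi$, where $\xi_\mu$ is the fixed share of $\xi$, fix $\sigma_\mu=\xi_\mu\oplus\beta$;
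\item for $p_{\mu\nu}$ in a conjunction, fix $\xi_\mu=\eta_\nu=\beta$;
\item for $r$ or $r'$ in a conjunction, fix $\xi_0=0$ and $\sigma_0=\beta$;
\item for $r''$ in a conjunction, fix $\xi_1=0$ and $\sigma_1=\beta$.
\end{itemize}
Here we use that the inputs of a conjunction lie in its own block. So, conditioned on the earlier blocks, any literal of a block is true at all $x$ with probability at least $1/16$. A clause that meets more than $k$ blocks therefore lacks such a literal with probability at most $(15/16)^k$. Finally, $S(15/16)^k<1$. \qed
\end{proof}

Fix such a masking. Every variable of a gadget is now a function of the values of that gadget's input and output signals. Consequently:
\begin{itemize}
\item a variable of a comparator is true on a basic set;
\item a variable of a collector depends only on the hits in its group;
\item a variable of a tester depends only on the hits in the groups of its test.
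\end{itemize}

Call a clause $C$ of $\Pi$ \defn{relevant} if it is false at some point of $U$. A relevant clause has at most $w$ live memory literals and meets at most $k$ blocks. In particular, it has $O(k\lambda)\le w$ literals from comparators. Let $X_C$ be the set of points of $U$ at which all memory literals and all comparator literals of $C$ are false. Literals that are not live impose no condition on $U$. So $X_C$ is the intersection of $G$ with a $3w$-cell, and (G1) and (G2) apply to it.

Let $\var(C)$ be the set of variables of $F$ that are involved in the collectors and testers that $C$ meets. Then $|\var(C)|\le3k$. Let $L_C$ be the set of loads that belong to these variables. Since the key is fixed,
\begin{equation}
\text{for }x\in X_C,\text{ the truth value of }C\text{ at }x\text{ depends only on }T(x)\cap L_C. \label{eq:local}
\end{equation}

The set $X_C$ may still enforce many hits outside $L_C$. The third step avoids this by allowing hits only on a sparse set of loads. Whenever $|T|\le12k$ and $X_C$ does not realize $T$, fix a set $J_C(T)$ as in (G2).

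\begin{definition}[Forcing chain]
A \defn{forcing chain} for a relevant clause $C$ is a sequence $T_0\subset T_1\subset\dots\subset T_{3k}$ of sets of loads such that
\begin{itemize}
\item $T_0\subseteq L_C$ contains exactly one load that belongs to each variable in $\var(C)$;
\item for all $i<3k$, the set $X_C$ does not realize $T_i$, and $T_{i+1}=T_i\cup\{u\}$ for some $u\in J_C(T_i)$.
\end{itemize}
\end{definition}

\begin{proposition}[Few forced hits]
\label{prop:thin}
There is a set $A\subseteq[n]$ such that the following hold for every relevant clause $C$:
\begin{description}
\item[(A1)] if $X_C$ realizes $T$ and $|T|\le12k$, then every group contains a load $u\in A\setminus T$ such that $X_C$ realizes $T\cup\{u\}$;
\item[(A2)] no forcing chain for $C$ has $T_{3k}\subseteq A$.
\end{description}
\end{proposition}
\begin{proof}
Put each load into $A$ independently with probability $q\deq400k^2/h$. By (G1), the probability that (A1) fails is at most
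\[
S\cdot(n+1)^{12k}\cdot2t\cdot e^{-qh/16}\le S\cdot2^{12k^2}\cdot2t\cdot e^{-25k^2}=o(1).
\]
A clause $C$ has at most $(2h)^{|\var(C)|}b^{3k}$ forcing chains, and the last set of each has $|\var(C)|+3k$ elements. Since $2hq\ge1$, the probability that (A2) fails is at most $S(2hq)^{3k}(bq)^{3k}$. The choice of $w$ gives
\[
2hbq^2=320000\,k^4b/h\le1/2,
\]
so this probability is at most $S\cdot2^{-3k}=o(1)$. \qed
\end{proof}

We can now prove the trade-off.

\begin{theorem}[Atoms versus length]
\label{theorem:tradeoff}
Let $N=17n$ for a sufficiently large power of two $n$, and let $k$ be an integer with $\log N\le k\le N^{1/20}$. Let $\cE$ be an encoding of a memory model that allows all sequentially consistent outcomes, with at most $2^k$ memory atoms on the skeleton of Section~\ref{section:programs}. Then, for all but a fraction $2^{-\sqrt N}$ of the vectors $c\in\Omega$, every refutation of $\mathsf{P}_c$ under $\cE$ has length greater than $2^{k/12}$ or uses more than $N^2/k^{16}$ memory atoms.
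\end{theorem}
\begin{proof}
By Proposition~\ref{prop:generic}, it suffices to show that the refutation $\Pi$ considered in this section does not exist. Fix $A$ as in Proposition~\ref{prop:thin}.

Suppose that $T\subseteq A$ contains at most one load that belongs to each variable of $F$. Then $T$ defines a partial assignment $\alpha_T$, which makes true exactly the literals $\ell$ with $T\cap\Gamma_\ell\ne\emptyset$. Call such a set $T$ \emph{admissible} if $\alpha_T\in\cH$. The empty set is admissible, and so is every subset of an admissible set.

Call a clause $C$ of $\Pi$ \emph{reached} if it is false at some $x\in U$ such that $T(x)$ is admissible and $\alpha_{T(x)}$ assigns all of $\var(C)$. The empty clause is reached, as $x^*$ shows. Let $C$ be the first reached clause of $\Pi$, let $x$ be a witness, and put $T\deq T(x)$. Note that $x\in X_C$.

Suppose that $C$ is initial. Then it is a test clause, and $\alpha_T$ assigns all variables of that test. For a literal $\ell$ over an assigned variable, $z_\ell$ is true at $x$ exactly if $\alpha_T$ makes $\ell$ true. So a test $\neg(z_f\wedge z_{\neg f})$ succeeds. A test for a clause of $F$ also succeeds, because $\alpha_T\in\cH$ does not falsify that clause. Hence $C$ is true at $x$, a contradiction.

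So $C$ follows from earlier clauses $C_1$ and $C_2$, which coincide in the case of weakening. We first remove hits. Put $T_0\deq T\cap L_C$. As long as $X_C$ does not realize $T_i$ and $i<3k$, the realized superset $T$ meets $J_C(T_i)$, and we obtain $T_{i+1}$ by adding a load from $T\cap J_C(T_i)$ to $T_i$. All these sets lie in $T\subseteq A$. By (A2), the process stops with some $i<3k$. Then $T_i$ is admissible, is realized by $X_C$, and has fewer than $6k$ elements. Also $T_i\cap L_C=T_0$.

We next add hits. Consider the variables in $\var(C')$ for the relevant clauses $C'$ among $C_1$ and $C_2$. There are at most $6k$ of them. For each one that is still unassigned, extend the current partial assignment to it within $\cH$. This makes some literal $\ell$ true. By (A1), we can add a load from $A\cap\Gamma_\ell$ to the current set so that the result is still realized by $X_C$. Both steps are possible because the current set always has fewer than $12k$ elements. Let $T'$ be the final set, which is admissible. The variables in $\var(C)$ were already assigned, so the new loads lie outside $L_C$, and $T'\cap L_C=T\cap L_C$.

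Choose $x'\in X_C$ with $T(x')=T'$. By~\eqref{eq:local}, the clause $C$ is false at $x'$. Hence so is $C_1$ or $C_2$. This premise $C'$ is relevant, so $\alpha_{T'}$ assigns all of $\var(C')$. Therefore $C'$ is reached, contrary to the choice of $C$. \qed
\end{proof}

\begin{remark}
Only the supply of at most $2^k$ atoms has to be independent of $c$. The atoms that a refutation uses may be picked from the supply with full knowledge of the program, whether by a static analysis or by a lazy solver during its search. Unless nearly quadratically many are picked, the refutation is long.
\end{remark}

Say that an encoding $\cE$ \defn{polynomially simulates} $\cE^3$ if every program with a refutation of length $S$ under $\cE^3$ has a refutation under $\cE$ whose length is polynomial in $S$ and the size of the program. By Proposition~\ref{prop:simulation}, $\cE^2$ does so. The next theorem shows that its number of atoms is optimal up to a polylogarithmic factor.

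\begin{theorem}[Optimality of the quadratic encoding]
\label{theorem:optimal}
Let $\cE$ be an encoding, in the sense of Definition~\ref{def:encoding}, of a memory model that allows all sequentially consistent outcomes. Suppose that it has at most $M(N)$ memory atoms on skeletons with $N$ events and word length at most $\log N$. In each case below there are, for infinitely many $N$, safe programs with $N$ events and size $O(N\log N)$ that have refutations of length $O(N^3)$ under $\cE^3$ and $\cE^2$, whereas every refutation under $\cE$ has length
\begin{enumerate}
\item $2^{\Omega(N^{\varepsilon/16})}$, if $M(N)=O(N^{2-\varepsilon})$ for a constant $0<\varepsilon\le1/2$;
\item $N^{\Omega(\log N)}$, if $M(N)\le N^2/\log^{32}N$ for all large $N$.
\end{enumerate}
In neither case does $\cE$ polynomially simulate $\cE^3$.
\end{theorem}
\begin{proof}
In the first case take $k\deq\lfloor\delta N^{\varepsilon/16}\rfloor$ for a sufficiently small constant $\delta>0$. In the second take $k\deq\lfloor\log^2N\rfloor$. For large $N$, both choices satisfy $\log N\le k\le N^{1/20}$ and $M(N)\le N^2/k^{16}\le2^k$. So Theorem~\ref{theorem:tradeoff} gives a program $\mathsf{P}_c$ all of whose refutations under $\cE$ have length greater than $2^{k/12}$. The short refutations come from Proposition~\ref{prop:upper}. \qed
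\end{proof}

The clauses~\eqref{eq:direct} are the direct encoding of $n$ variables over the domain $V$, linked to their binary representations. Our argument therefore has a consequence that does not mention concurrency.

\begin{corollary}
\label{corollary:direct}
Fix $0<\varepsilon\le1/2$ and let $n$ range over the powers of two. Let $E_n$ be any CNF with $O(n^{2-\varepsilon})$ variables, among them the bits of $x_1,\dots,x_n\in V$, such that every assignment to these bits extends to a model of $E_n$. Then there is a 3-CNF $\Psi_n$ of size $O(n\log n)$, over these bits and fresh variables, such that $\Psi_n$ together with~\eqref{eq:direct} has a resolution refutation of length $O(n^3)$, whereas $\Psi_n\wedge E_n$ needs resolution length $2^{\Omega(n^{\varepsilon/16})}$.
\end{corollary}
\begin{proof}
Let $\Psi_n$ consist of the gate and test clauses of $\mathsf{P}_c$, with $k$ chosen as in the first case above. The proof of Proposition~\ref{prop:upper} refutes $\Psi_n$ from~\eqref{eq:direct}. The proof of Theorem~\ref{theorem:tradeoff} uses only that each $x\in\Omega$ extends to a model of the encoding. It therefore applies with the variables of $E_n$ as memory atoms, and provides a suitable $c$. \qed
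\end{proof}

\section{Concluding remarks}
\label{section:conclusion}

This paper has compared symbolic encodings of shared memory by the length of the refutations that they admit. Passing from the cubic to the quadratic encoding costs at most a constant factor. Among encodings that are generated from the memory accesses alone, every further reduction of the exponent costs an exponential factor on some programs of near-linear size, whatever theory and auxiliary variables are used. Smaller encodings may of course still be preferable on other programs.

We have not optimized the exponent $16$ in Theorem~\ref{theorem:tradeoff}, and we do not know whether every encoding with $o(N^2)$ atoms already loses exponentially. It would also be interesting to obtain the separation for a bounded number of threads with fixed addresses, or for solvers that may introduce new atoms over thread-local variables.

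\end{document}
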